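# Epistatic Clustering With Exponentially Many Components: Polynomial Sample Bounds Under a Rank Condition

Claude

*Autonomous unpublished manuscript*

An epistatic mixture forms a Gaussian component from each subset of $m$ primary clusters by pooling their means and precision matrices. It can have $2^m-1$ components with free mixing proportions, most of which are never sampled. This article shows that the order, the primary clusters, and their pairwise links can nevertheless be estimated from polynomially many observations, at the parametric rate up to logarithmic factors. The components may overlap almost completely. We assume polynomially bounded parameters, nondegenerate memberships, and a quantitative rank condition on the precision matrices. A small random perturbation gives the rank condition with high probability when the number $p$ of attributes is at least $35m$. Our estimator is not computationally efficient. Within models satisfying the rank condition, we also identify an arbitrary mixing law in the Gaussian partial membership model. Three negative results accompany these findings. No polynomial bound with a fixed exponent holds when $m-p$ is unbounded. For almost all parameters and positive mixing proportions, moments of order up to a constant times $\sqrt{m/\log p}$ do not identify the model, even locally. Finally, in some models satisfying all our conditions, maximum likelihood needs exponentially many observations to reach error $o(m^{-1/2})$.

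KEY WORDS: Epistatic link; Identifiability; Minimum distance estimation; Overlapping clusters; Partial membership; Sample complexity.

## 1. INTRODUCTION

This article asks how many observations are needed to find overlapping clusters and the links between them. The question arises in gene expression studies, where one gene may take part in several biological processes, each with its own mean profile and its own correlations across conditions. With $m$ processes there are $2^m-1$ possible combinations. Even for moderate $m$, the combinations outnumber the genes.

Extending the additive model of Battle, Segal, and Koller (2005), Zhang (2013) described such data by the epistatic mixture

$$f=\sum_{r}w(r)\,N(\mu_r,\Sigma_r),\qquad \Sigma_r^{-1}=\frac1{|r|}\sum_{k=1}^m r_k\Sigma_k^{-1},\qquad \mu_r=\Sigma_r\sum_{k=1}^m r_k\Sigma_k^{-1}\mu_k. \tag{1.1}$$

Here $r$ is a nonzero binary membership vector with $|r|$ ones. Under identifiability and regularity assumptions, Zhang established consistency of the likelihood and BIC procedures for a fixed model. He also drew attention to the rapid growth in the number of mixing proportions, and by default allowed only pairwise overlaps.

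Earlier theory is of two kinds. The first treats (1.1) as an unstructured mixture of $N$ Gaussians. Such mixtures are identifiable (Yakowitz and Spragins 1968) and are polynomially learnable for fixed $N$ (Belkin and Sinha 2010; Moitra and Valiant 2010). Ge, Huang, and Kakade (2015) obtained bounds polynomial in $N$ when the components are perturbed independently and the dimension $p$ is at least of order $N^2$. Density estimation takes a sample roughly proportional to $N$ (Ashtiani et al. 2018), and the guarantees of Chen and Kalavasis (2026) depend on the smallest mixing proportion. When $N=2^m-1$, all these bounds are at least exponential in $m$.

The second kind uses the overlap structure but requires means that are linear in $r$. Jaffe et al. (2018) obtained root-$n$ consistency for dependent memberships with common spherical noise. Gu, Huang, and Xu (2026) recovered individual memberships under independent noise and a signal strength condition. Neither setting includes (1.1), whose means and covariances are both nonlinear in $r$.

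Three questions remain. Must the sample size grow with the number of components, or only with the number of primary clusters? How many attributes are needed? Do likelihood and moment methods attain what is possible?

We answer these questions under three conditions: bounded parameters, high rank of every nonzero linear combination of the primary precision matrices, and nondegenerate memberships. Theorem 1 bounds the distance between the primary clusters and links of two models by the $L_1$ distance between their densities, up to logarithms and a factor polynomial in $p$ and the constants in the conditions. Theorem 2 converts this into a polynomial sample bound, using an estimator that is not computationally efficient. To our knowledge, this is the first such bound for overlapping Gaussian clusters with unequal, unrestricted covariance shapes and exponentially many free mixing proportions. The rank condition is generic when $p\ge35m$, and Theorem 4 shows that a linear number of attributes is necessary for a bound of this form. Theorems 5 and 6 show that moments of bounded order and maximum likelihood can both fail in this regime.

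The main idea is to study the density near a typical point $x$. Because the precision matrices span a space of dimension $m$, many directions are orthogonal to the gradients of all the components at $x$. Derivatives of $f$ in those directions measure posterior moments of the memberships, without requiring an estimate of $w$. Expressing posterior moments through derivatives of a marginal density is the idea behind Tweedie's formula (see Efron 2011). Liu and Moitra (2021) used differential operators to isolate Gaussian components, with order growing with the number of components. Our operators have order at most 18 for every $m$. Like Ge, Huang, and Kakade (2015), we first determine a span of matrices and then locate the clusters within it.

Section 2 gives the models and conditions, and Section 3 defines the estimator. Section 4 states the positive results and Section 5 the negative ones. Section 6 discusses limitations. All proofs are in the Appendices.

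## 2. MODEL SPECIFICATION

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $s_j(A)$ for the $j$th largest singular value of $A$, and $e_k$ for a coordinate vector. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise, and their values may change.

The natural parameters of primary cluster $k$ are $J_k=\Sigma_k^{-1}$ and $h_k=\Sigma_k^{-1}\mu_k$. Put

$$\theta=(h_k,J_k)_{k\le m},\qquad H=(h_1,\dots,h_m),\qquad J(a)=\sum_ka_kJ_k.$$

Let $\phi(x\mid h,J)$ be the Gaussian density on $\mathbb R^p$ proportional to $\exp(h^Tx-x^TJx/2)$. We consider mixtures

$$f(x)=E\,\phi_\alpha(x),\qquad \phi_\alpha(x)=\phi\big(x\mid H\alpha/\nu(\alpha),\,J(\alpha)\big), \tag{2.1}$$

where the random vector $\alpha$ and the function $\nu$ follow one of three rules. In the first two, $r$ has a law $w$ on $\{0,1\}^m\setminus\{0\}$.

- **Epistatic rule:** $\alpha=r/|r|$ and $\nu(a)=\|a\|^2$. This is (1.1) with unrestricted covariances, called EVE by Zhang (2013).
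- **Product rule:** $\alpha=r$ and $\nu\equiv1$. This is the pooling used by Heller and Ghahramani (2007).
- **Partial membership rule:** $\alpha$ has an arbitrary law on the probability simplex and $\nu\equiv1$. This is the pooling used by Heller, Williamson, and Ghahramani (2008).

We call the first two the binary rules. Zhang's miscellaneous cluster can be counted as a primary cluster that overlaps with no other.

Fix an upper bound $M$ on the order $m$, and a number $K\ge p$. Our conditions are as follows.

**(C1)** For each $k$, $\|h_k\|\le K$ and the eigenvalues of $J_k$ lie in $[1/K,K]$.

**(C2)** $p\ge14M$, and $s_{14M}(J(a))\ge\|a\|/K$ for every $a\in\mathbb R^m$.

**(C3)** $P(e_k)^2\le K\,E\{P(\alpha)^2\}$ for every $k$ and every polynomial $P$ of degree at most 3.

Condition (C2) allows equal means and precision matrices that differ by an inverse polynomial amount. The components can therefore be nearly indistinguishable from a single observation. Condition (C3) asks that cubic relations among the memberships extend to the primary clusters. It does not require any primary cluster to appear alone in the sample. Section 4.2 gives sufficient conditions for both.

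## 3. MODEL-BASED INFERENCE

### 3.1 Clusters and Links

Fix a binary rule, and let $\mathcal M$ be the set of models $\omega=(\theta,w)$ of order at most $M$ that satisfy (C1)–(C3). We measure links by the matrix $\Lambda=E(\alpha\alpha^T)$.

Under the product rule, $\Lambda_{kl}=\Pr(r_k=r_l=1)$. Under the epistatic rule, $\Lambda_{kl}=E(r_kr_l/|r|^2)$. In both cases $\Lambda_{kl}>0$ exactly when clusters $k$ and $l$ overlap. If only pairwise overlaps occur, $\Lambda$ determines $w$.

For two models of the same order, define

$$\operatorname{dist}(\omega,\omega')=1\wedge\min\Big[\max_k\big(\|h_k-h_k'\|+\|J_k-J_k'\|\big)+\|\Lambda-\Lambda'\|\Big],$$

where the minimum is over relabelings of the second model. For models of different orders, the distance is 1. Let $\operatorname{dist}_0(\theta,\theta')$ be the same quantity without the term in $\Lambda$. Under (C1), errors in $(h_k,J_k)$ control errors in $(\mu_k,\Sigma_k)$ up to a fixed power of $K$.

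### 3.2 A Minimum Distance Estimator

We combine tests between convex sets (Le Cam 1973; Birgé 1983) with the minimum distance method of Yatracos (1985). The estimator is given $K$ and $M$.

For each $m\le M$, take a smallest $1/n$-net of the parameters $\theta$ satisfying (C1) and (C2). Cover $[0,1]^{m\times m}$ by $n^{m^2}$ closed cubes of side $1/n$. A *cell* consists of the models in $\mathcal M$ whose $\theta$ is a given net point and whose $\Lambda$ lies in a given cube. Empty cells are discarded.

The constraints on $w$ are closed and linear, so the densities in a cell form a compact convex subset of $L_1$. By the Hahn–Banach theorem, each pair of cells $\mathcal C_1,\mathcal C_2$ has a function $\zeta$ with $|\zeta|\le1$ such that

$$\int\zeta\,(f_1-f_2)\ \ge\ \min_{\tilde f_1\in\mathcal C_1,\ \tilde f_2\in\mathcal C_2}\|\tilde f_1-\tilde f_2\|_1\qquad\text{for all }f_1\in\mathcal C_1,\ f_2\in\mathcal C_2. \tag{3.1}$$

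Choose one such function for each pair. Given observations $x_1,\dots,x_n$, let $\hat\omega$ minimize

$$\max_\zeta\Big|\frac1n\sum_{i=1}^n\zeta(x_i)-\int\zeta f\Big|$$

over the union of the cells. The mixing proportions are never discretized, which keeps their number out of the error bound.

## 4. THEORETICAL PROPERTIES

### 4.1 Stability and Sample Size

*Theorem 1.* Under either binary rule, let $\omega,\omega'\in\mathcal M$ have densities $f,f'$. If $\|f-f'\|_1\le\epsilon$ with $0<\epsilon\le1/2$, then

$$\operatorname{dist}(\omega,\omega')\le\epsilon\,\{K\log(1/\epsilon)\}^{c}. \tag{4.1}$$

*Theorem 2.* Under either binary rule, let $x_1,\dots,x_n$, $n\ge3$, be independent draws from a distribution within total variation distance $\tau\ge0$ of a model $\omega\in\mathcal M$. With probability at least $1-1/n$,

$$\operatorname{dist}(\hat\omega,\omega)\le(K\log n)^c\,\big(n^{-1/2}+\tau\big). \tag{4.2}$$

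*Remark 4.1.* The exponent $c$ is absolute. When the right side of (4.2) is below 1, the order is estimated correctly. Thresholding $\hat\Lambda$ at that value then reports no false links and finds every link of more than twice that strength. No comparable sample bound is available for $f$ itself, since with distant components estimating $f$ amounts to estimating a multinomial law on $2^m-1$ cells.

### 4.2 When the Conditions Hold

*Proposition 4.1.* Suppose $p\ge35M$, $m\le M$, and $L\ge p$. Let $J_k=\bar J_k+\sigma W_k$, where the $\bar J_k$ are fixed symmetric matrices of norm at most $L$ and $1/L\le\sigma\le L$. Let the $W_k$ be independent symmetric matrices with independent standard normal entries on and above the diagonal. Then (C2) holds with $K=L^c$ with probability at least $1-2/L$. In particular, Lebesgue almost every $(J_1,\dots,J_m)$ satisfies (C2) for some $K$.

*Proposition 4.2.* Under either binary rule, each of the following implies (C3).

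(a) $w(e_k)\ge1/K$ for every $k$.

(b) For some $L\ge1$ with $64m^{15}L^4\le K$, we have $\Pr(r_k=1)\ge1/L$ for every $k$, and $w(r-e_j)\ge w(r)/L$ whenever $r_j=1$ and $|r|\ge2$.

Part (a) leaves the overlaps completely unrestricted. Part (b) includes the uniform law, under which every component has exponentially small weight. It also covers the random field suggested by Zhang (2013, sec. 6),

$$w(r)\propto\exp\{a^Tr+(|r|-1)\,b^Tr\},\qquad b\le0,\quad 1\le|r|\le g.$$

Here $w(r-e_j)\ge e^{-a_j}w(r)$. So (b) applies for every $g$, provided that $e^{a_k}\le L$ and $\Pr(r_k=1)\ge1/L$ for all $k$.

### 4.3 Partial Membership

Continuous mixtures of Gaussians over both location and scale are not identifiable in general (Teicher 1960). The rank condition restores identifiability with no assumption on the membership law.

*Theorem 3.* (a) If two partial membership mixtures satisfying (C1) and (C2) have the same density, then the random natural parameter $(H\alpha,J(\alpha))$ has the same law in both.

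(b) Suppose $m\ge p+2$, the pairs $(h_k,J_k)$ are affinely independent, and $\alpha$ has a density bounded away from zero on a nonempty open subset of the simplex. Then a different law of $(H\alpha,J(\alpha))$, with the same $\theta$, gives the same mixture density.

## 5. LOWER BOUNDS

This section concerns the epistatic rule.

### 5.1 More Clusters Than Attributes

When $m>p$, Condition (C2) cannot hold. One might hope that requiring rank $p/2$ would be enough. It is not.

*Theorem 4.* Let $p<m\le p^2/8$. There are constants $A,t_0>0$, depending on $m$ and $p$, with the following property. For $0<t<t_0$, there are two models of order $m$ that satisfy (C1), (C3), and

$$s_{\lceil p/2\rceil}(J(a))\ge\|a\|/K\quad\text{for all }a,$$

with $K=At^{-3}$, and for which

$$\operatorname{dist}_0(\theta,\theta')\ge t/A,\qquad \|f-f'\|_1\le A\,t^{\,m-p+2}.$$

Distinguishing these models takes at least a constant times $K^{(m-p+2)/3}$ observations. Thus neither (4.1) nor (4.2) can hold with an absolute exponent when $m-p$ is unbounded, for example when $m=2p$.

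### 5.2 The Method of Moments

*Theorem 5.* Let $p\ge2$, $d\ge1$, and $m\ge Cd^2\log p$. For Lebesgue almost every $\theta$ and every strictly positive $w$, there is a neighborhood of $\theta$ with the following property. Each $\theta'$ in it admits mixing proportions $w'$ such that $(\theta,w)$ and $(\theta',w')$ have the same moments of order at most $d$.

### 5.3 Maximum Likelihood

*Theorem 6.* There are absolute constants $c_0,c_1>0$ such that, for each large $m$, the class $\mathcal M$ with $M=m$, $p=35m$, and $K=m^{c_1}$ contains a model $(\theta^*,w^*)$ with the following property. Draw $n\le e^{c_0m}$ observations from it. Let $(\tilde\theta,\tilde w)$ maximize the likelihood over the models of order $m$ that satisfy (C1) and (C2), with or without (C3). Then, uniformly in $n$,

$$\Pr\big\{\operatorname{dist}_0(\tilde\theta,\theta^*)\ge c_0/\sqrt m\big\}\to1\qquad\text{as }m\to\infty.$$

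In the same model, Theorem 2 gives any prescribed inverse polynomial accuracy from polynomially many observations.

## 6. DISCUSSION

Under (C1)–(C3), the sample size needed to estimate the primary clusters and their links is polynomial in $K$, however many components the overlaps create. Unequal covariances drive this result. They let derivatives of the density measure the memberships even when the means carry no information.

Maximum likelihood can fail because free mixing proportions let it choose a membership pattern for each observation at a cost of about $\log n$. When $\log n$ is small relative to $m$, it behaves like the classification likelihood, whose inconsistency was studied by Bryant and Williamson (1978).

Our results have three limitations. First, the estimator searches over exponentially many cells, so the computational problem raised by Zhang (2013) remains open. Second, (C2) excludes his submodels with equal or proportional covariances. Third, the constants have not been optimized. The requirement $p\ge14M$ is not met in his yeast example, and we have not determined whether polynomial bounds hold for all $m\le p$.

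## APPENDIX A: LEMMAS

In Appendices A and B, $a\lesssim b$ means $a\le K^cb$ for an absolute constant $c$. Since $K\ge p\ge14M$, this absorbs constants and fixed powers of $p$ and $M$. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. For a subspace $V$, $\Pi_V$ is the orthogonal projection and $A_V=\Pi_VA\Pi_V$.

If $V$ has codimension at most $j$, then $A-A_V$ has rank at most $2j$. Hence

$$s_i(A_V)\ge s_{i+2j}(A). \tag{A.1}$$

*Lemma A.1.* Let $\mathcal S$ be a compact subset of the ball of radius 2 in $\mathbb R^D$, and let $L\ge2$ and $N\ge1.4D$. Suppose the random vectors $Y(a)$, $a\in\mathcal S$, satisfy $\Pr(\|Y(a)\|\le t)\le(Lt)^N$ for all $t>0$. Then the probability that $Y$ is $L$-Lipschitz and $\min_a\|Y(a)\|\le L^{-20}$ is at most $1/L$.

*Proof.* Put $t=L^{-20}$ and take a $(t/L)$-net of $\mathcal S$ with at most $(5L/t)^D$ points. On the stated event, $\|Y\|\le2t$ at some net point. The probability of this is at most

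$$(5L/t)^D(2Lt)^{1.4D}\le(14L^{2.4}t^{0.4})^D\le1/L.\qquad\square$$

*Lemma A.2.* Let $A(a)$ be a $p\times p$ matrix depending linearly on $a\in\mathbb R^m$, $m\le M$, with $\|A(a)\|\lesssim\|a\|$ and $s_{2M}(A(a))\ge\|a\|/K$. Let $X$ be Gaussian, with $E\|X\|^2\lesssim1$ and covariance eigenvalues $\gtrsim1$. With probability at least $1/2$, we have $\|X\|\lesssim1$ and $\|A(a)X\|\gtrsim\|a\|$ for all $a$.

*Proof.* Fix a unit vector $a$. If $\|A(a)X\|\le t$, the coordinates of $X$ along the first $2M$ right singular vectors of $A(a)$ lie in $[-Kt,Kt]$. This has probability at most $(K^ct)^{2M}$.

With probability at least $3/4$, $\|X\|^2\le4E\|X\|^2$, and then $a\mapsto A(a)X$ is $K^c$-Lipschitz. Apply Lemma A.1 with $L$ a sufficiently large fixed power of $K$. $\square$

For the rest of this appendix, $f$ and $f'$ are mixtures (2.1) following the same one of the three rules. Both satisfy (C1) and (C2), and $\|f-f'\|_1\le\epsilon\le1/2$. Primes refer to the second mixture. Every component has mean of norm $\lesssim1$ and covariance eigenvalues in $[K^{-2},K]$.

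*Lemma A.3.* Let $\varepsilon(x)=\max_{0\le j\le18}\|\nabla^j(f-f')(x)\|$. Then

$$\int\varepsilon(x)\,dx\le\bar\epsilon:=\epsilon\{K\log(1/\epsilon)\}^c.$$

*Proof.* Fix a unit vector $u$, and let $*$ denote convolution along $\mathbb Ru$. Let $\varphi_s$ be the $N(0,s^2)$ density with $s=1/(2K)$. The covariance bound gives $f-f'=F*\varphi_s$ for some $F$ with $\|F\|_1\le2$.

Fix a Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1,1]$, and put $\chi_T(t)=T\chi(Tt)$. For $T\ge1$,

$$\partial_u^j(f-f')=(f-f')*\chi_{T/s}^{(j)}+F*(\varphi_s-\varphi_s*\chi_{T/s})^{(j)}.$$

The first term has $L_1$ norm at most $C(T/s)^j\epsilon$. By rescaling, the second has $L_1$ norm at most $2s^{-j}\|\kappa\|_1$, where

$$\hat\kappa(\xi)=(i\xi)^je^{-\xi^2/2}\{1-\hat\chi(\xi/T)\}.$$

This transform vanishes for $|\xi|\le T$, so $\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)\le Ce^{-T^2/4}$. Take $T=2\sqrt{\log(1/\epsilon)}$. Mixed derivatives follow by polarization. $\square$

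For $x\in\mathbb R^p$, define

$$V=V(x)=\{h_k,\ J_kx,\ h_l',\ J_l'x:\ k\le m,\ l\le m'\}^\perp.$$

This space has codimension at most $4M$. It is orthogonal to the gradient at $x$ of every component of both mixtures. The next lemma uses it to multiply a component by a polynomial in its membership vector.

*Lemma A.4.* Fix $x$, a unit vector $u$, an index $j\in\{0,1,2\}$, and a polynomial $P$ on $\mathbb R^m$ of degree at most 8. There is a constant-coefficient differential operator $D$, of order at most 18 and with coefficients $\lesssim\|P\|$ in absolute value, such that

$$D\phi_\alpha(x)=P(\alpha)\,\partial_u^j\phi_\alpha(x) \tag{A.2}$$

for every $\alpha$. Moreover, for every $\alpha'$ and every $b\in\mathbb R^m$ with $\|b\|\lesssim1$,

$$\big|D\phi'_{\alpha'}(x)-P(b)\,\partial_u^j\phi'_{\alpha'}(x)\big|\lesssim\|P\|\,\big\|\{J'(\alpha')-J(b)\}_V\big\|\,\big|\partial_u^j\phi'_{\alpha'}(x)\big|. \tag{A.3}$$

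*Proof.* Let $F$ be the subspace of $V$ orthogonal to all the vectors $J_ku$ and $J_l'u$. Its codimension in $\mathbb R^p$ is at most $6M$. For $v\in F$,

$$\phi_\alpha(x+su+tv)=\phi_\alpha(x+su)\exp\{-t^2v^TJ(\alpha)v/2\}.$$

Consequently,

$$\frac{(-1)^i}{(2i-1)!!}\,\partial_v^{2i}\partial_u^j\phi_\alpha(x)=\{v^TJ(\alpha)v\}^i\,\partial_u^j\phi_\alpha(x). \tag{A.4}$$

The same identity holds with primes. We now express $P$ through such powers.

Define $q:F\to\mathbb R^m$ by $q(v)=(v^TJ_kv)_k$. By (C2) and (A.1), $s_{2M}(J(a)_F)\ge\|a\|/K$. Lemma A.2, applied to a standard Gaussian vector, gives $v_0\in F$ with $\|v_0\|\lesssim1$ and $\|\Pi_FJ(a)v_0\|\gtrsim\|a\|$ for all $a$. Thus the derivative of $q$ at $v_0$ has a right inverse $U$ with $\|U\|\lesssim1$, and

$$q(v_0+Uz)=q(v_0)+z+q(Uz).$$

For a suitable $\rho=K^{-c}$ and any $\|y\|\le\rho$, the map $z\mapsto y-q(Uz)$ is a contraction of the ball of radius $2\rho$. Hence every point within $\rho$ of $q(v_0)$ equals $q(v)$ for some $v\in F$ with $\|v\|\lesssim1$.

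For $i\le8$, take the $i$th mixed difference of $y\mapsto(y^Ta)^i$ at $q(v_0)$, with steps $\rho e_{k_1}/8,\dots,\rho e_{k_i}/8$. It equals $i!(\rho/8)^ia_{k_1}\cdots a_{k_i}$. Since $q(v)^Ta=v^TJ(a)v$, we obtain a polynomial identity

$$P(a)=\sum_t\lambda_t\{v_t^TJ(a)v_t\}^{i_t},$$

with $v_t\in F$, $\|v_t\|\lesssim1$, $i_t\le8$, and $\sum_t|\lambda_t|\lesssim\|P\|$.

Let $D$ be the corresponding combination of the operators in (A.4). Then (A.2) holds. Since $v_t\in V$, the numbers $v_t^TJ'(\alpha')v_t$ and $v_t^TJ(b)v_t$ differ by $\lesssim\|\{J'(\alpha')-J(b)\}_V\|$. This gives (A.3). $\square$

Under a binary rule, every membership vector is a zero of

$$\psi_k(a)=a_k\{\nu(a)-a_k\},\qquad 1\le k\le m.$$

It is also a zero of $\psi_0$, where $\psi_0(a)=\sum_ka_k-1$ under the epistatic rule and $\psi_0=0$ under the product rule.

*Lemma A.5.* Let $\bar\epsilon\le\Delta\le1$. Suppose that either $\Delta=1$, or $m=m'$ and $\|h_k-h_k'\|+\|J_k-J_k'\|\le\Delta$ for all $k$. Define the $m\times m'$ matrix $B$ by letting $J(Ba)$ be the orthogonal projection of $J'(a)$ on the span of the $J_k$. Put

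$$b=B\alpha',\qquad h'=H'\alpha'/\nu(\alpha'),\qquad \eta=\Delta^{7/8}\bar\epsilon^{1/8}.$$

Then

$$E\|J'(\alpha')-J(b)\|^2\lesssim\eta^2,\qquad E\|\nu(b)h'-Hb\|^2\lesssim\eta^2. \tag{A.5}$$

Under a binary rule, also $E\psi_k(b)^2\lesssim\eta^2$ for $0\le k\le m$.

*Proof.* Let $\Pi'$ be the projection onto the orthogonal complement of the columns of $H'$. Then $s_{2M}(\Pi'J'(a))\ge s_{3M}(J'(a))\ge\|a\|/K$. By Lemma A.2, for a suitable $c$ the set

$$\mathcal G=\{x:\ \|x\|\le K^c,\ \ \|\Pi'J'(a)x\|\ge K^{-c}\|a\|\text{ for all }a\}$$

has probability at least $1/2$ under every component of $f'$. Let $X$ have density $\phi'_{\alpha'}$ given $\alpha'$. For a function $Z$ of $(X,\alpha')$, write $\langle Z\rangle=(E[\|Z\|^2;X\in\mathcal G])^{1/2}$.

*Step 1: Comparing the spans on $V$.* Fix $x\in\mathcal G$. Let $J(B_xa)_V$ be the projection of $J'(a)_V$ on the span of the $(J_k)_V$. Conversely, let $J'(N_xa)_V$ be the projection of $J(a)_V$ on the span of the $(J_l')_V$. By (C2) and (A.1), the matrices $B_x$ and $N_x$ are well defined and have norm $\lesssim1$. If $\Delta<1$, each differs from the identity by $\lesssim\Delta$. Put

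$$\beta=B_x\alpha',\qquad A_l=\{J_l'-J(B_xe_l)\}_V,\qquad \delta=\|\{J'(\alpha')-J(\beta)\}_V\|.$$

Then $\|A_l\|\lesssim\Delta$ and $\operatorname{tr}(A_lJ_k)=0$ for all $k,l$. Because projections are contractions,

$$\|N_x\beta-\alpha'\|\le K\delta. \tag{A.6}$$

Since $x\in\mathcal G$, there are vectors $u_l$ of norm $\lesssim1$ with $u_l^TH'=0$ and $u_l^TJ_k'x=-1\{k=l\}$. They satisfy $u_l^T\nabla\log\phi'_{\alpha'}(x)=\alpha_l'$.

For $v\in V$, any $u$, and a component $\phi$ of either mixture with precision $J$, differentiation gives

$$\partial_u\partial_v^2\phi(x)=-(v^TJv)\,\partial_u\phi(x).$$

Diagonalizing each $A_l$ within $V$, we see that $D=-\sum_l\partial_{u_l}\operatorname{tr}(A_l\nabla^2)$ satisfies

$$D\phi_\alpha(x)=0,\qquad D\phi'_{\alpha'}(x)=\sum_l\alpha_l'\operatorname{tr}\{A_lJ'(\alpha')\}\,\phi'_{\alpha'}(x)=\delta^2\phi'_{\alpha'}(x).$$

Thus $E\{\delta^2\phi'_{\alpha'}(x)\}=D(f'-f)(x)\lesssim\Delta\,\varepsilon(x)$. Integrating over $\mathcal G$ gives

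$$\langle\delta\rangle^2\lesssim\Delta\bar\epsilon. \tag{A.7}$$

*Step 2: Transferring identities.* Fix a unit vector $u$. Put $y_j=\partial_u^j\phi_\alpha(x)/\phi_\alpha(x)$, and define $y_j'$ likewise. On $\mathcal G$ we have $|y_j'|\lesssim1$ for $j\le2$.

Consider $R(a,y)=\sum_{j=0}^2P_j(a)y_j$, with $\deg P_j\le3$ and $\|P_j\|\lesssim1$. Suppose $R(\alpha,y)=0$ for every component of $f$. Let $Q$ be a polynomial on $\mathbb R^{m'}$ with $\deg Q\le5$ and $\|Q\|\lesssim\Delta$. Both $R$ and $Q$ may depend measurably on $x\in\mathcal G$.

Apply Lemma A.4 to each $P_j(a)Q(N_xa)$, with $b=\beta$, and add the three operators. The sum annihilates $f$ at $x$. By (A.3) and (A.6),

$$\big|E\{Q(\alpha')R(\beta,y')\phi'_{\alpha'}(x)\}\big|\lesssim\Delta\,\varepsilon(x)+\Delta\,E\{\delta\,\phi'_{\alpha'}(x)\}.$$

Both sides are measurable in $x$, so no measurable choice of operators is needed. Integrating and using (A.7),

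$$\big|E[Q(\alpha')R(\beta,y');X\in\mathcal G]\big|\lesssim\eta_0^2,\qquad \eta_0=\Delta^{3/4}\bar\epsilon^{1/4}. \tag{A.8}$$

Note that $\eta_0\le\eta\le\Delta$ and $\Delta\eta_0=\eta^2$.

*Step 3: Three identities.* Let $\gamma(a)=u^T\{Ha-\nu(a)J(a)x\}$, and define $\gamma'$ likewise. Then

$$\nu(\alpha)y_1=\gamma(\alpha),\qquad y_2=y_1^2-u^TJ(\alpha)u.$$

Each polynomial $Q$ below has norm $\lesssim\Delta$. For $\Delta=1$ this follows from boundedness. For $\Delta<1$ it follows because $Q$ is identically zero when $B_x=I$ and $\theta'=\theta$.

First take

$$R_1=\nu(a)y_1-\gamma(a),\qquad Q(a)=\nu(B_xa)\gamma'(a)-\nu(a)\gamma(B_xa).$$

Here $Q(\alpha')=\nu(\alpha')R_1(\beta,y')$ and $\nu(\alpha')\ge1/M$. So (A.8) gives $\langle R_1(\beta,y')\rangle\lesssim\eta_0$.

Next take

$$R_2=\nu(a)\{y_2+u^TJ(a)u\}-\gamma(a)y_1,\qquad Q(a)=u^T\{J(B_xa)-J'(a)\}u.$$

With $Z=Q(\alpha')$, we have $R_2(\beta,y')=\nu(\beta)Z+y_1'R_1(\beta,y')$. Therefore

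$$E[\nu(\beta)Z^2;X\in\mathcal G]\lesssim\eta_0^2+\Delta\eta_0\lesssim\eta^2.$$

By (A.6) and $\|\alpha'\|^2\ge1/M$, we have $1\lesssim\nu(\beta)+\delta^2$. With (A.7) and $|Z|\lesssim1$, this gives $\langle Z\rangle\lesssim\eta$.

Finally, under a binary rule take $R=\psi_k(a)$. Use $Q(a)=\psi_k(B_xa)$ if $\Delta=1$, and $Q(a)=\psi_k(B_xa)-\psi_k(a)$ if $\Delta<1$. In both cases $Q(\alpha')=\psi_k(\beta)$, so $\langle\psi_k(\beta)\rangle\lesssim\eta_0$.

*Step 4: Removing the dependence on $x$.* Let $u$ range over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$. The bounds on $Z$ give $\langle J(\beta)-J'(\alpha')\rangle\lesssim\eta$. The identity

$$R_1(\beta,y')=u^T\{\nu(\beta)h'-H\beta\}+\nu(\beta)\,u^T\{J(\beta)-J'(\alpha')\}x$$

then gives $\langle\nu(\beta)h'-H\beta\rangle\lesssim\eta$.

By (C2) and the definition of $B$, we have $\|\beta-b\|\le K\|J(\beta)-J'(\alpha')\|$. We may therefore replace $\beta$ by $b$ in these two bounds and in the bound for $\psi_k$. The resulting quantities depend only on $\alpha'$. Since $\Pr(X\in\mathcal G\mid\alpha')\ge1/2$, dropping the restriction to $\mathcal G$ at most doubles their second moments. $\square$

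## APPENDIX B: PROOFS FOR SECTION 4

*Proof of Theorem 1.* Put $\Delta=\operatorname{dist}_0(\theta,\theta')$, and use an optimal labeling if $\Delta<1$. We first show that $\Delta\lesssim\bar\epsilon$. We may assume $\Delta\ge\bar\epsilon$, so Lemma A.5 applies. It suffices to prove

$$\Delta\lesssim\eta=\Delta^{7/8}\bar\epsilon^{1/8}. \tag{B.1}$$

As $\Delta\le1$, we may also assume that $\eta$ is below any fixed power of $1/K$.

The entries of $J'(a)-J(Ba)$ and the functions $\psi_k(Ba)$ are polynomials of degree at most 3. Lemma A.5 and (C3) for the second model give, for all $k$ and $l$,

$$\|J_l'-J(Be_l)\|\lesssim\eta,\qquad |\psi_k(Be_l)|\lesssim\eta.$$

Let $z=Be_l$. Under the epistatic rule, the bound on $\psi_0$ gives $\nu(z)\ge1/(4M)$. Under the product rule, $\nu(z)=1$. The bounds on the other $\psi_k$ then give $\|z-\nu(z)r\|\lesssim\eta$ for some $r\in\{0,1\}^m$. We have $r\ne0$ because $\|J_l'\|\ge1/K$. Under the epistatic rule, $\psi_0$ further gives $|\nu(z)-1/|r||\lesssim\eta$.

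Hence $\|B-S\|\lesssim\eta$ for a matrix $S$ whose columns are membership vectors allowed by the rule. In particular, $\|J_l'-J(Se_l)\|\lesssim\eta$.

Exchanging the models gives a matrix $S'$ with the same properties. Thus $\|J(SS'e_k)-J_k\|\lesssim\eta$, and (C2) yields $\|SS'-I\|\lesssim\eta$. Similarly, $\|S'S-I\|\lesssim\eta$.

Every nonzero entry of these products is at least $M^{-2}$, so both are diagonal with positive diagonal. It follows that $m=m'$ and that $S^{-1}=S'(SS')^{-1}$ is nonnegative. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. As its columns are membership vectors, $S$ is a permutation matrix.

Now $\nu(S\alpha')=\nu(\alpha')$, so the second bound in (A.5) gives $E\|(H'-HS)\alpha'\|^2\lesssim\eta^2$. By (C3), $\|H'-HS\|\lesssim\eta$. This proves (B.1).

If $\Delta=1$, then $1\lesssim\bar\epsilon$ and (4.1) holds. Otherwise, apply Lemma A.4 at each $x\in\mathbb R^p$ with $j=0$, $P(a)=a_ka_l$, and $b=\alpha'$. We obtain

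$$\big|E\{\alpha_k\alpha_l\phi_\alpha(x)\}-E\{\alpha_k'\alpha_l'\phi'_{\alpha'}(x)\}\big|\lesssim\varepsilon(x)+\Delta f'(x).$$

Integration gives $\|\Lambda-\Lambda'\|\lesssim\bar\epsilon+\Delta\lesssim\bar\epsilon$, which proves (4.1). $\square$

*Proof of Theorem 2.* There are at most $(Kn)^{CMp^2}$ cells. By Hoeffding's inequality, with probability at least $1-1/n$ every sample average of a test function is within $K^c\sqrt{(\log n)/n}$ of its expectation.

Let $\omega^*$ be $\omega$ with $\theta$ replaced by a nearest net point. It belongs to a cell $\mathcal C^*$. Applying Pinsker's inequality to each Gaussian component gives $\|f^*-f\|_1\lesssim1/n$. The criterion at $\omega^*$, and hence at $\hat\omega$, is therefore at most $\epsilon/2$, where

$$\epsilon=K^c\{\sqrt{(\log n)/n}+\tau\}.$$

If $\epsilon>1/2$, (4.2) holds because distances are at most 1. Otherwise, (3.1) shows that $\mathcal C^*$ and a cell containing $\hat\omega$ have members whose densities are within $\epsilon$ in $L_1$. Apply Theorem 1 to these members. Each cell has diameter at most $M/n$ in $\operatorname{dist}$, so the triangle inequality gives (4.2). $\square$

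*Proof of Proposition 4.1.* Let $A(a)$ be the submatrix of $J(a)$ formed by columns $1,\dots,14M$ and rows $14M+1,\dots,35M$. For unit vectors $a\in\mathbb R^m$ and $y\in\mathbb R^{14M}$, the vector $Y(a,y)=A(a)y$ is Gaussian with covariance $\sigma^2I_{21M}$. Hence $\Pr(\|Y(a,y)\|\le t)\le(t/\sigma)^{21M}$.

By Markov's inequality, $Y$ is $L^c$-Lipschitz with probability at least $1-1/L$. Apply Lemma A.1 with $D\le15M$ and $N=21M$, and use $s_{14M}(J(a))\ge\min_y\|A(a)y\|$. For the last assertion, take $\bar J_k=0$ and $\sigma=1$, and let $L\to\infty$. $\square$

*Proof of Proposition 4.2.* Part (a) follows from $E\{P(\alpha)^2\}\ge w(e_k)P(e_k)^2$.

For (b), put $\tilde P(r)=|r|^3P(r/|r|)$ under the epistatic rule and $\tilde P=P$ under the product rule. Then $\tilde P$ is a polynomial of degree at most 3, $\tilde P(e_k)=P(e_k)$, and $|\tilde P(r)|\le m^3|P(\alpha)|$.

Fix $r$ with $r_k=1$. Expanding in finite differences gives

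$$\tilde P(e_k)=\sum_{|T|\le3}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\tilde P(r-1_S),$$

where $T$ ranges over subsets of the support of $r$ that omit $k$. There are at most $8m^3$ terms, and $w(r)\le L^3w(r-1_S)$. Therefore

$$w(r)P(e_k)^2\le64m^6L^3\sum_{|S|\le3}w(r-1_S)\tilde P(r-1_S)^2.$$

Sum over $r$ with $r_k=1$. Each pattern occurs at most $m^3$ times on the right, so $P(e_k)^2/L\le64m^{15}L^3E\{P(\alpha)^2\}$. $\square$

*Proof of Theorem 3.* Put $T_k(x)=h_k^Tx-x^TJ_kx/2$. Write $\phi(x\mid Ha,J(a))=z(a)e^{a^TT(x)}$, where $z$ is positive and continuous wherever $J(a)$ is positive definite.

(a) Apply Lemma A.5 with $\Delta=1$ and let $\epsilon\to0$. Almost surely, $(H'\alpha',J'(\alpha'))=(Hb,J(b))$. Thus

$$E\{z(\alpha)e^{\alpha^TT(x)}\}=E\{z(b)e^{b^TT(x)}\}\qquad\text{for all }x.$$

Let $\Pi$ project onto the orthogonal complement of the columns of $H$. By Lemma A.2, the vectors $\Pi\nabla T_k(x)=-\Pi J_kx$ are linearly independent at some $x$. The range of $T$ therefore contains an open set.

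Two finite compactly supported measures whose Laplace transforms agree on an open set are equal. Dividing by $z$ shows that $\alpha$ and $b$ have the same law.

(b) Use coordinates $a=(\alpha_1,\dots,\alpha_{m-1})$ on the simplex, and put $U_k=T_k-T_m$. These are more than $p$ polynomials in $p$ variables, so $R(U(x))\equiv0$ for some nonzero real polynomial $R$.

Let $\chi\ne0$ be smooth with compact support in the given open set and in the interior of the simplex. The function $\chi_1=R(-\nabla)\chi$ is nonzero, as its Fourier transform shows. Integration by parts gives

$$\int\chi_1(a)e^{a^TU(x)}\,da=R(U(x))\int\chi(a)e^{a^TU(x)}\,da=0.$$

Adding a small multiple of $\chi_1/z$ to the membership density keeps it nonnegative and leaves $f$ unchanged. Its total mass is then unchanged too. By affine independence, the law of the natural parameter changes. $\square$

## APPENDIX C: PROOFS FOR SECTION 5

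*Proof of Theorem 4.* We use moment matching, as in Wu and Yang (2020). Choose $\Xi=(\xi_1,\dots,\xi_m)$ with every $p$ columns linearly independent, and put $d=m-p+1$.

We first show that no nonzero polynomial $q$ of degree $j\le d$ vanishes at all the points $\Xi r$, $r\ne0$. The argument is familiar from zonotopal algebra (Holtz and Ron 2011). Suppose such a $q$ exists. Since $j<m$, we have $\sum_r(-1)^{|r|}q(\Xi r)=0$, so $q(0)=0$ as well. Taking differences shows that $\nabla^jq$ vanishes on every $j$ distinct columns of $\Xi$. When at most $j-1$ columns are in use, the remaining columns span $\mathbb R^p$. We can therefore replace the arguments one at a time by arbitrary vectors. This gives $\nabla^jq=0$, a contradiction.

Symmetric matrices of rank below $\lceil p/2\rceil$ form an algebraic cone of codimension $\binom{\lfloor p/2\rfloor+2}{2}\ge m+1$. For generic symmetric $W_1,\dots,W_m$, every nontrivial combination of $I,W_1,\dots,W_m$ thus has rank at least $\lceil p/2\rceil$. Set

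$$J_k=I+t^3W_k,\qquad h_k=(1+\delta)\,t\,\xi_k.$$

By compactness, the stated singular value bound holds with $K=At^{-3}$.

Component $r$ is the law of $tY_r+\sqrt{1-t^2}\,Z$, where $Z$ is an independent standard Gaussian vector and $Y_r$ is Gaussian with mean $(1+\delta)\Xi r+O(t^3)$ and covariance $I+O(t)$. Let $\Gamma(t,\delta)$ be the matrix whose $r$th column lists the expectations at $Y_r$ of the Hermite polynomials of degree at most $d$. It extends continuously to $t=0$. The entries of $\Gamma(0,0)$ are the monomials in $\Xi r$, so it has full row rank.

Let $w$ be uniform. For a fixed small $\delta>0$ and all small $t$, the equation $\Gamma(t,\delta)w'=\Gamma(t,0)w$ has a solution with $w/2\le w'\le2w$. The constant row shows that $w'$ sums to one. The two models satisfy (C1) and (C3), and their parameters are at distance at least $t/A$.

Let $\phi_0$ be the standard Gaussian density. The Hermite coefficients of degree $j$ of $(f-f')/\phi_0$ are $t^j$ times those for the two mixtures of the $Y_r$. The latter vanish for $j\le d$, and their density ratios are bounded in $L_2(\phi_0)$ as $t\to0$. Hence

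$$\|f-f'\|_1\le\|(f-f')/\phi_0\|_{L_2(\phi_0)}\le At^{d+1}.\qquad\square$$

*Proof of Theorem 5.* Let $\Gamma(\theta)$ be the matrix whose $r$th column lists the moments of component $r$ of order at most $d$. Wherever it has full row rank, the equation $\Gamma(\theta')w'=\Gamma(\theta)w$ has a positive solution for $\theta'$ near $\theta$, and that solution sums to one.

The entries of $\Gamma$ are rational in $\theta$, so one point of full rank suffices. Multiply $H$ by a large scalar and rescale the rows. It is then enough to find $\theta$ such that no nonzero polynomial of degree at most $d$ vanishes at all the component means.

Take sets $S_1,\dots,S_p\subseteq\{1,\dots,m_1\}$, none contained in the union of $d$ or fewer others. These are the superimposed codes of Kautz and Singleton (1964). They exist when $m_1>e(d+1)^2\log p$. Indeed, including each element in each set independently with probability $1/(d+1)$ fails with probability at most $p^{d+1}e^{-m_1/\{e(d+1)\}}<1$.

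Define the following clusters.

- For $k\le m_1$, let $h_k=0$ and $J_k=\operatorname{diag}(t+1\{k\in S_i\})_{i\le p}$.
- For each $j\le d$, add $d$ clusters with $J=tI$ and $h=(i^{j-1})_{i\le p}$.
- Give all remaining clusters $J=tI$ and $h=0$. There are at least $s=m_1+d^2$ of them if $C$ is large.

Fix $T\subseteq\{1,\dots,p\}$ with $|T|\le d$, and $z\in\{0,\dots,d\}^d$. In the first group, switch on exactly the clusters outside $\bigcup_{i\in T}S_i$. In the second, switch on $z_j$ clusters of type $j$. Use the third group to make $|r|=s$.

The $i$th diagonal entry of the pooled precision equals $t$ for $i\in T$ and is at least $1/s$ otherwise. As $t\to0$,

$$t\,\mu_{r,i}\to1\{i\in T\}\sum_{j=1}^dz_j\,i^{j-1}.$$

Suppose a polynomial of degree at most $d$ vanishes at all these limits. For each $T$, it vanishes on a full grid in $z$, and hence for all real $z$. By the Vandermonde determinant, it vanishes on the coordinate subspace $\mathbb R^T$. Every monomial involves at most $d$ coordinates, so the polynomial is zero. Full rank persists for small $t>0$. $\square$

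*Proof of Theorem 6.* For $v>0$, let $\theta^{(v)}$ have $h_k=e_k/v$ and $J_k=\operatorname{diag}(v^{-1}I_m,I_{p-m})$. Its components have means $(r,0)$. Put

$$s=E\min\{Z^2,(Z-1)^2\}\in(0,1),\qquad Z\sim N(0,1).$$

Apply Proposition 4.1 with $\sigma=m^{-4}$. For a large $c_1$, it gives $\theta^*$ and $\theta^{**}$ that satisfy (C1) and (C2) and lie within $\operatorname{dist}_0$ distance $1/m$ of $\theta^{(1)}$ and $\theta^{(s)}$, respectively. Let $w^*$ be uniform. By Proposition 4.2(b), every probability vector $w\ge w^*/2$ satisfies (C3) if $c_1$ is large enough.

Write $\phi_{\theta,r}$ for the components, and define

$$\ell(\theta)=\frac1n\sum_{i=1}^n\max_r\log\phi_{\theta,r}(x_i).$$

The average log-likelihood, maximized over $w$, lies between $\ell(\theta)-\log(2n)$ and $\ell(\theta)$. For the lower bound, average $w^*$ with the empirical law of the maximizing patterns. This choice satisfies (C3).

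Suppose $v\in\{1,s\}$ and $\operatorname{dist}_0(\theta,\theta^{(v)})\le\delta/\sqrt m$ with $\delta\le1/2$. After relabeling, the pooled precision matrices differ by at most $\delta$ in operator norm, and the pooled linear terms differ by at most $\delta\sqrt m$. The formula for the Gaussian density gives

$$|\ell(\theta)-\ell(\theta^{(v)})|\le C\delta\Big(m+\frac1n\sum_i\|x_i\|^2\Big). \tag{C.1}$$

An observation $X$ can be coupled, with mean squared error $o(1)$, to $(r^0,0)$ plus standard Gaussian noise, where $r^0$ has independent fair binary entries. The law of large numbers over coordinates gives, in $L_1$,

$$\frac{\|X\|^2}m\to35.5,\qquad \frac1m\min_{r\ne0}\sum_{k\le m}(X_k-r_k)^2\to s.$$

Here we used that excluding $r=0$ changes the distance to the cube by at most 1. The same limits hold for the sample averages, uniformly in $n$. Consequently,

$$\ell(\theta^{(s)})-\ell(\theta^{(1)})=\kappa m+o_p(m),\qquad \kappa=\tfrac12(s-1-\log s)>0.$$

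By (C.1), every $\theta$ within $c_0/\sqrt m$ of $\theta^*$ has maximized average log-likelihood at most $\ell(\theta^{(1)})+Cc_0m+o_p(m)$. When $n\le e^{c_0m}$, the value at $\theta^{**}$ is at least $\ell(\theta^{(1)})+(\kappa-c_0)m+o_p(m)$. Any $c_0<\min\{1/4,\ \kappa/(C+1)\}$ completes the proof. $\square$

## REFERENCES

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2018), "Nearly Tight Sample Complexity Bounds for Learning Mixtures of Gaussians via Sample Compression Schemes," in *Advances in Neural Information Processing Systems*, 31.

Battle, A., Segal, E., and Koller, D. (2005), "Probabilistic Discovery of Overlapping Cellular Processes and Their Regulation," *Journal of Computational Biology*, 12.

Belkin, M., and Sinha, K. (2010), "Polynomial Learning of Distribution Families," in *Proceedings of FOCS*, arXiv:1004.4864.

Birgé, L. (1983), "Approximation dans les Espaces Métriques et Théorie de l'Estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 65, 181–237.

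Bryant, P., and Williamson, J. A. (1978), "Asymptotic Behaviour of Classification Maximum Likelihood Estimates," *Biometrika*, 65, 273–281.

Chen, S., and Kalavasis, A. (2026), "Learning Gaussian Mixture Models Using PSD Density Fitting," arXiv:2612.38154.

Efron, B. (2011), "Tweedie's Formula and Selection Bias," *Journal of the American Statistical Association*, 106, 1602–1614.

Ge, R., Huang, Q., and Kakade, S. M. (2015), "Learning Mixtures of Gaussians in High Dimensions," in *Proceedings of STOC*, arXiv:1503.00424.

Gu, Y., Huang, C., and Xu, Z. (2026), "CRYSTAL: Cluster-Geometry-Inspired Spectral Algorithm for Binary Latent Feature Models," arXiv:2612.18930.

Heller, K., and Ghahramani, Z. (2007), "A Nonparametric Bayesian Approach to Modeling Overlapping Clusters," in *Proceedings of AISTATS*.

Heller, K., Williamson, S., and Ghahramani, Z. (2008), "Statistical Models for Partial Membership," in *Proceedings of ICML*, pp. 392–398.

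Holtz, O., and Ron, A. (2011), "Zonotopal Algebra," *Advances in Mathematics*, 227, 847–894.

Jaffe, A., Weiss, R., Carmi, S., Kluger, Y., and Nadler, B. (2018), "Learning Binary Latent Variable Models: A Tensor Eigenpair Approach," in *Proceedings of ICML*, arXiv:1802.09656.

Kautz, W. H., and Singleton, R. C. (1964), "Nonrandom Binary Superimposed Codes," *IEEE Transactions on Information Theory*, 10, 363–377.

Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Liu, A., and Moitra, A. (2021), "Settling the Robust Learnability of Mixtures of Gaussians," in *Proceedings of STOC*, arXiv:2011.03622.

Moitra, A., and Valiant, G. (2010), "Settling the Polynomial Learnability of Mixtures of Gaussians," in *Proceedings of FOCS*, arXiv:1004.4223.

Teicher, H. (1960), "On the Mixture of Distributions," *The Annals of Mathematical Statistics*, 31, 55–73.

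Wu, Y., and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *The Annals of Statistics*, 48, 1981–2007.

Yakowitz, S. J., and Spragins, J. D. (1968), "On the Identifiability of Finite Mixtures," *The Annals of Mathematical Statistics*, 39, 209–214.

Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *The Annals of Statistics*, 13, 768–774.

Zhang, J. (2013), "Epistatic Clustering: A Model-Based Approach for Identifying Links Between Clusters," *Journal of the American Statistical Association*, 108, 1366–1384.
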